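# Monotone Rabin-Game Solving in Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Stasio and Vardi recently showed that memoization makes Rabin's 1972 recursion single-exponential in the number $n$ of states. We ask how much of this gain survives when there is no room for the table. First, we show that with a table of polynomial size their two recursions again take nearly factorial time in the worst case. Second, we prove an unconditional lower bound for all monotone straight-line programs with read-only input. With $2^{o(n)}$ registers, such programs cannot solve Rabin games of size $M$ in $(4-\varepsilon)^nM^{O(1)}$ steps. If a fixed number $t$ of the pairs may be generalized Rabin pairs, the base $4$ becomes $t+4$. Finally, we show that these bases are exact on arenas in which one state lies on every cycle. On such arenas base $t+4$ is achieved with $O(n)$ registers, while memoization achieves base $2$ for every fixed $t$.

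## 1 Introduction

Rabin's 1972 treatment of Church's problem contains a recursive method for solving what are now called Rabin games [18]. It forbids one state at a time and solves the simpler game that remains. Different orders of forbidding states can lead to the same game, so the recursion repeats much of its work.

Di Stasio and Vardi [5] made this method explicit and added a variant that forbids the whole right-hand side of a pair at once. They observed that storing solved subproblems brings both methods down to time $2^{O(n)}M^{O(1)}$, for games with $n$ states and size $M$. They also proposed symbolic implementations as future work. The table, however, may have exponentially many entries. We study how far it can be reduced.

Our first result concerns the two recursions as they stand. Suppose that the table holds $s$ entries at a time. On a class of games lost by Player 0, with $r$ states in right-hand sides, every replacement policy leads to $r!/O(\log rs)^r$ evaluations or more.

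Our main result allows the recursion to be replaced by any *monotone program*, that is, any fixed sequence of AND and OR operations on one-bit registers. This model includes fixpoint computations built from unions, intersections and the forcing operator, once their loops are unrolled. We prove that with $2^{o(n)}$ registers the base of the exponential cannot be less than $4$. We also consider generalized Rabin pairs, which ask for several sets to be visited infinitely often and arise in translations from LTL [4]. With a fixed number $t$ of them, the base cannot be less than $t+4$. No complexity assumption is used.

The hard games have a state that lies on every cycle. For all such games we give a monotone program with $O(n)$ registers and base exactly $t+4$, and a memoized one with base $2$. On these arenas, giving up the table therefore squares the exponential factor $2^n$ for Rabin conditions, and each generalized pair adds one to the base.

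The main lower bound has two restrictions. It does not cover algorithms that use negation or data-dependent branching. It also measures work space only: the input is read-only and, in the hard instances, larger than the permitted work space.

## 2 Related work

For games with $k$ pairs and $m$ edges, Majumdar, Sağlam and Thejaswini [16] obtain time $\widetilde O(mn(k!)^{1+o(1)})$ in polynomial space. Hausmann, Jurdziński and Piterman [9] use universal trees for Streett and Emerson–Lei conditions. Under the Exponential Time Hypothesis, time $2^{o(k\log k)}n^{O(1)}$ is impossible [2, 3]. That bound does not depend on space, so it does not measure the value of a table. Our arenas follow the shape used by Casares et al. [3], in which Player 1 repeatedly issues challenges from a central state.

The closest algorithms are those of Liang, Khoussainov and Xiao [15]. On game graphs they give a dynamic program with exponential factor $2^n$ and exponential space, and a recursion with factor $n!$ and polynomial space. We know of no published time–space lower bound for Rabin games. Our upper bounds combine decompositions in the style of Rabin and Zielonka [18, 22] with the $4^n$ divide-and-conquer method of Gurevich and Shelah [7].

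The cost of not sharing subcomputations is a classical subject in circuit complexity. Karchmer and Wigderson [12] separate monotone formulas from monotone circuits, and Rossman [21] gives a bounded-depth counterpart. Komarath, Pandey and Rahul [13] relate monotone arithmetic formulas to tree-depth.

Our proof uses several ideas from this area. The binary search over a small-space computation appears in proof complexity [11], and we charge its two players separately, as in [17]. The adversary follows the lifting method of Raz and McKenzie [19], with density restoration as in [6] and the parity labels of Cai, Fürer and Immerman [1]. Here the pointers of the lifting argument are nested sets, so queries are priced by their joint entropy. Reusing states through nested sets is the idea behind write-once memories [20]. Section 4 uses a standard kind of pebbling argument [10, 14].

## 3 Preliminaries

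### 3.1 Arenas and Games

We use the arenas $A=\langle V,v_0,\Sigma^0,\Sigma^1,\delta\rangle$ of [5]. At a state $v$, Player 0 chooses $\sigma^0\in\Sigma^0$, Player 1 answers with $\sigma^1\in\Sigma^1$, and the play moves to $\delta(v,\sigma^0,\sigma^1)$. The set $\mathit{Force}_0(S)$ consists of the states at which Player 0 has an action all of whose outcomes lie in $S$. A *history* is a finite prefix of a play. The *infinity set* of a play consists of the states it visits infinitely often.

A *pair* is a tuple $(L_1,\dots,L_w;R)$ of subsets of $V$. It is *ordinary* if $w=1$ and *generalized* if $w\ge2$. A set *satisfies* the pair if it meets every $L_j$ and is disjoint from $R$. A game consists of an arena and a list $\rho$ of pairs. Player 0 wins a play if its infinity set satisfies some pair. In a *Rabin game* all pairs are ordinary.

We write $n=|V|$. The size $M$ is the length of an explicit description of $\delta$ and $\rho$. Logarithms are binary.

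A *hub arena* has a state $h$ that lies on every cycle of its transition graph. Every play then reaches $h$, so Player 0 wins either from all states or from none.

The following observation is a form of Rabin's state-avoidance argument.

**Lemma 3.1 (The Stabilization Lemma).** *Let $\mathcal H$ be a nonempty set of histories, each with a proper extension in $\mathcal H$. For $x\in\mathcal H$, let $K(x)$ be the set of states that occur, at the last position of $x$ or later, in extensions of $x$ in $\mathcal H$. If $K(x)$ is minimal under inclusion, then it is the infinity set of a play with infinitely many prefixes in $\mathcal H$.*

*Proof.* By minimality, $K(x')=K(x)$ for every extension $x'\in\mathcal H$ of $x$. We can therefore keep extending $x$ properly so as to visit the states of $K(x)$ in cyclic order. No other state is visited. ∎

### 3.2 Monotone Programs

A *monotone program* has $s$ one-bit registers, initially $0$, and a fixed sequence of $T$ instructions. An instruction overwrites one register with a constant, an input bit, or the AND or OR of two registers. The output is the final value of a designated register. Input bits may be read any number of times.

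Fix $A$ and $\rho$, and give every pair an input bit saying whether it is *present*. A program *solves* $(A,\rho)$ if, on every input, it outputs $1$ exactly when Player 0 wins with the present pairs. This function is monotone, since adding a pair can only help Player 0. The program may depend arbitrarily on $A$ and $\rho$. Storing a set of states takes $n$ registers.

## 4 Rabin's Algorithm with a Bounded Table

Consider a Rabin game with pairs $(L_i;R_i)$. Put $R=\bigcup_iR_i$ and $r=|R|$, the *Rabin number*. Assume that Player 0 wins from no state, that every $R_i$ is a singleton, and that no $L_i$ is contained in $R$. Such games exist with $r=n-2$: take a single cycle through $h,u_1,\dots,u_r$, entered from $v_0$, with pairs $(\{h\};\{u_i\})$.

For $H\subseteq R$, *subproblem $H$* is the reachability–Rabin game of [5] with unsafe set $R\setminus H$ and empty target. To evaluate it, both recursions of [5] declare each $v\in H$ unsafe in turn. The Büchi iteration that follows [5, Section 4.2] ends with the empty set, because Player 0 wins nowhere. It therefore requests subproblem $H-v$.

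A request triggers a new evaluation unless the table has an entry for that subproblem. We count an entry for the enclosing Büchi iteration as such an entry. The order of requests and the replacement of entries are arbitrary.

**Theorem 4.1.** *On such a game, if the table starts empty and never holds more than $s\ge1$ entries, both recursions perform at least $r!/(6d)^r$ evaluations, where $d=\lceil\log(s(r+1))\rceil$.*

*Proof.* The bound is at most $1$ if $r<4d$, so let $r\ge4d$. Evaluations of sets of equal size do not overlap in time. A *$j$-epoch* is a time interval that contains complete evaluations of $s$ distinct sets of size $j$ and begins with the first of them.

Fix a $j$-epoch, and let $m$ be the number of distinct sets of size $j-1$ that these $s$ evaluations request. Together, the $s+m\le s(r+1)$ sets span $sj$ edges of the Boolean cube. Any $a$ vertices of the cube span at most $\frac a2\log a$ edges [8]. Hence $m\ge s(2j/d-1)$.

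At most $s$ of the requested sets are in the table when the epoch begins, and the others are evaluated during it. For $j\ge3d$, the epoch thus contains at least $\lfloor 2j/d-2\rfloor\ge j/d$ disjoint $(j-1)$-epochs.

Every subset of $R$ is evaluated at least once, and $\binom rd\ge2^d\ge s$. So an $(r-d)$-epoch exists, and the number of evaluations is at least
$$\prod_{j=3d}^{r-d}\frac jd\;\ge\;\frac{r!}{d^r}\cdot3^{-3d}\cdot\Big(\frac rd\Big)^{-d}\;\ge\;\frac{r!}{(6d)^r}.\qquad∎$$

With $s$ polynomial in $r$ this is $(r!)^{1-o(1)}$. The two recursions are single-exponential on these games only if $s=2^{\Omega(r)}$.

## 5 Solving Games on Hub Arenas

We now reorganize the recursion so that it can be evaluated with or without a table. In this section the arena is a hub arena, and "pair" means a present pair.

### 5.1 Reduction to Drops and Branches

For $F\subseteq S\subseteq V$, say that $[F,S]$ is *won* if, from every state of $S\setminus F$, Player 0 can ensure that the play either reaches $F$ without leaving $S$, or stays in $S\setminus F$ and is winning. Enlarging $F$ within $S$ preserves this property. Player 0 wins the game iff $[\emptyset,V]$ is won.

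**Lemma 5.1.** *Let $S\setminus F\subseteq\mathit{Force}_0(S)$, and let $(L_1,\dots,L_w;R)$ be a pair with $R\cap S\subseteq F$. If $[F\cup(L_j\cap S),S]$ is won for every $j$, then $[F,S]$ is won.*

*Proof.* Player 0 uses the $w$ strategies in cyclic order. When the $j$-th reaches $L_j\setminus F$, she makes one move inside $S$ and starts the next. A play that never reaches $F$ stays in $S\setminus F$ and so avoids $R$. It either follows one strategy from some point on or visits every $L_j$ infinitely often. In both cases it is winning. ∎

A *position* $(Z,S)$ consists of two subsets of $V$. Its *closure* $\mathit{cl}(Z,S)$ is obtained by starting from $F=Z\cap S$ and adding states $u\in S$, one at a time, for as long as one of the following applies:

- $u\in\mathit{Force}_0(F)$;
- $u\in L$ for an ordinary pair $(L;R)$ with $R\cap S\subseteq F$.

The position is *good* if $[\mathit{cl}(Z,S),S]$ is won. In particular, $(Z,\emptyset)$ is good.

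**Lemma 5.2.** *If $(Z,S)$ is good, $Z\cap S\subseteq F\subseteq S$, and $S\setminus F\subseteq\mathit{Force}_0(S)$, then $[F,S]$ is won.*

*Proof.* Let $u_1,\dots,u_m$ be the states added to form the closure, and put $F_i=F\cup\{u_1,\dots,u_i\}$. Then $[F_m,S]$ is won. If $[F_i,S]$ is won, so is $[F_{i-1},S]$. For an addition of the first kind, Player 0 moves from $u_i$ into $F_{i-1}$. For one of the second kind, apply Lemma 5.1. ∎

Since $\mathit{Force}_0(V)=V$, Player 0 wins the game iff $(\emptyset,V)$ is good.

There are two kinds of *step* from a position $(Z,S)$ with closure $F$.

- *Dropping* $v\in S$ is allowed if $S\subseteq F\cup\mathit{Force}_0(S-v)$. It leads to $(Z,S-v)$.
- *Branching* on a generalized pair $(L_1,\dots,L_w;R)$ is allowed if $R\cap S\subseteq F$ and $S\subseteq F\cup\mathit{Force}_0(S)$. It leads to all the positions $(Z\cup L_j,S)$.

**Lemma 5.3 (The Step Lemma).** *A position $(Z,S)$ with $S\ne\emptyset$ is good iff some allowed step leads only to good positions. This step can be chosen to be a drop, or a branch on a pair none of whose left-hand sets is contained in $Z$.*

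*Proof.* Let $F=\mathit{cl}(Z,S)$.

($\Leftarrow$) For a drop, Lemma 5.2 shows that $[F-v,S-v]$ is won. As $v\in F\cup\mathit{Force}_0(S-v)$, so is $[F,S]$. For a branch, Lemma 5.2 shows that every $[F\cup(L_j\cap S),S]$ is won, and Lemma 5.1 applies.

($\Rightarrow$) If $F=S$, drop the last state added to the closure, or any state if none was added. The earlier additions remain valid, so the new position is good.

Otherwise let $H=S\setminus F\neq\emptyset$. Since $[F,S]$ is won, $H\subseteq\mathit{Force}_0(S)$. If $H$ satisfies a pair, that pair is generalized, because $F$ is closed. Branching on it is allowed and can only enlarge the closure. Each of its left-hand sets meets $H$, so none is contained in $Z$.

Suppose finally that $H$ satisfies no pair. Fix a winning strategy for $[F,S]$ from a state of $H$, and consider its histories that stay in $H$. Each has a proper extension of the same kind, since $H\cap\mathit{Force}_0(F)=\emptyset$. Lemma 3.1 gives a set $K\subseteq H$ that is the infinity set of a winning play. Hence $K\ne H$ and $h\in K$. The continuations of the strategy show that $[F,F\cup K]$ is won.

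The set $H\setminus K$ does not contain $h$, so it induces an acyclic graph. Choose $v\in H\setminus K$ with no predecessor in $H\setminus K$. From $H\setminus K$, actions that stay in $S$ avoid $v$ and lead to $F\cup K$ in finitely many moves. Thus dropping $v$ is allowed and $[F,S-v]$ is won. The additions that formed $F$ remain valid in $S-v$, so $(Z,S-v)$ is good. ∎

### 5.2 Pseudocode and Complexity Analysis

Let $\rho$ have at most $t$ generalized pairs. By Lemma 5.3, a position is good iff it is the root of a finite tree of allowed steps with $S=\emptyset$ at every leaf and at most $t$ branching steps on every path. The call $\text{Solve}(t,\emptyset,V)$ tests for such a tree.

```
Walk(Z, S, S'):                 // do allowed drops lead from S to S'?
    if S = S'     : return true
    if S' = S - v : return [dropping v is allowed at (Z,S)]
    return OR over S' ⊂ X ⊂ S with |S \ X| = floor(|S \ S'| / 2) of
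               Walk(Z,S,X) AND Walk(Z,X,S')

Solve(i, Z, S):
    if i = 0 : return Walk(Z,S,∅)
    return Walk(Z,S,∅) OR
           OR over S' ⊆ S of ( Walk(Z,S,S') AND
               OR over generalized pairs (L_1,...,L_w;R) of
                   ( [the pair is present and branching is allowed at (Z,S')]
                     AND, for all j, Solve(i-1, Z ∪ L_j, S') ) )
```

**Theorem 5.4.** *Fix $t\ge0$. Every $(A,\rho)$ with a hub arena and at most $t$ generalized pairs is solved by*

1. *a monotone program with $2^nM^{O(1)}$ steps, and*
2. *a monotone program with $(t+4)^nM^{O(1)}$ steps and $O(n)$ registers.*

*Proof.* For fixed $Z$ and $S$, the closure is computed monotonically from the input bits, in $O(n)$ registers and $M^{O(1)}$ steps. Whether a step is allowed is a conjunction of closure bits and at most one input bit.

For part 1, store for each $(i,Z,S)$ whether there is a tree as above with at most $i$ branching steps per path. Only unions $Z$ of at most $t$ left-hand sets occur, so there are $2^nM^{O(1)}$ entries. Each is obtained monotonically from entries with smaller $i$ or smaller $S$, by trying every first step.

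For part 2, unroll the pseudocode, whose control flow does not depend on the input. The recursion has depth $O(t+\log n)$ and needs $O(1)$ registers per level. A call of Walk with $|S\setminus S'|=a\ge2$ makes at most $2^{a+1}$ calls with difference at most $\lceil a/2\rceil$. It therefore takes $4^aM^{O(1)}$ steps. Let $T_i(m)$ be the cost of Solve with $|S|=m$. Then $T_0(m)\le4^mM^{O(1)}$ and
$$T_i(m)\le\sum_{a=0}^m\binom ma\Big(4^aM^{O(1)}+M\,T_{i-1}(m-a)\Big).$$
The binomial theorem and induction give $T_i(m)\le(i+4)^mM^{i+O(1)}$. ∎

## 6 A Matching Lower Bound

We first bound the cost of a general constraint problem by means of a pursuit game. We then choose constraints on nested sets, analyze the pursuit game for them, and express them as a game on a hub arena.

### 6.1 Reduction to a Pursuit Game

Let $\Gamma$ be a connected graph with $q\ge2$ nodes. Give each node $v$ a finite domain $D_v$, and let $\emptyset\ne\Omega\subseteq\prod_vD_v$. Take an input bit $z_{uv,\alpha,\alpha'}$ for every edge $uv$ and all $\alpha\in D_u$, $\alpha'\in D_v$. Define
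$$f(z)=\bigvee_{\omega\in\Omega}\ \bigwedge_{uv\in E(\Gamma)}z_{uv,\omega_u,\omega_v}.$$
For a set $Q$ of nodes, let $p(Q)$ be the largest probability with which a uniformly random $\omega\in\Omega$ takes a prescribed tuple of values on $Q$. Enlarging $Q$ cannot increase $p(Q)$.

In the *pursuit game*, a robber holds a nonempty connected set of nodes, his *territory*, which is initially all of $\Gamma$. He may shrink it at any time. Nodes are *queried* one at a time. After each query he must hold a territory without queried nodes, or resign. He *achieves* $p$ if he has a strategy that resigns only when the set $Q$ of queried nodes has $p(Q)\le p$.

**Lemma 6.1 (The Pursuit Lemma).** *If the robber achieves $p$, then every monotone program for $f$ with $s$ registers and $T\ge4$ steps satisfies*
$$T\cdot(c\,s\log^2T)^q\ge1/p,$$
*where $c$ depends only on $\Gamma$.*

*Proof.* **Labels.** A *label* for $v$ assigns a bit to each edge at $v$, with an even number of ones. Fix an edge $e_0$. A labelling $\lambda$ of all nodes *violates* $e=uv$ if $\lambda_u(e)\oplus\lambda_v(e)\ne[e=e_0]$. Summing over the edges shows that every labelling violates some edge.

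The robber maintains a labelling $\lambda$ that violates exactly one edge. Until he resigns, this edge has an end in his territory. He starts with the zero labelling. Flipping two bits of $\lambda_v$ moves the violation from one edge at $v$ to another. So whenever he shrinks his territory, he can move the violation through the old territory to the new one. After he has answered a query to $v$, the label $\lambda_v$ never changes. After he resigns, no label changes.

**Inputs.** For $\omega\in\Omega$, let $z^\omega$ have ones exactly at the bits $z_{uv,\omega_u,\omega_v}$. Then $f(z^\omega)=1$.

A *slot* is a pair $(v,\alpha)$ with $\alpha\in D_v$. A *colouring* $y$ gives each slot $(v,\alpha)$ a label for $v$. Let $z^y_{uv,\alpha,\alpha'}=1$ iff the labels $y(u,\alpha)$ and $y(v,\alpha')$ do not violate $uv$. Then $f(z^y)=0$.

Call $(\omega,y)$ *separated* at time $\tau$ if, after $\tau$ steps, some register holds $1$ on $z^\omega$ and $0$ on $z^y$. No pair is separated at time $0$, and every pair is separated at time $T$.

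**Skewed slots.** Put $\kappa=\lceil\log T\rceil$. Let $Y$ be a set containing at least a $2^{-\Delta}$ fraction of all colourings. Call a set of at most $q$ slots *skewed* if some assignment of labels to it occurs in $Y$ with less than half of its uniform probability.

For a uniformly random $y\in Y$, the entropy of $y$ on a skewed set falls short of the maximum by at least a constant $\gamma(\Gamma)>0$. By subadditivity of entropy, there are at most $\Delta/\gamma$ pairwise disjoint skewed sets. Let $J(Y)$ be the union of a maximal family of them. Then $|J(Y)|\le q\Delta/\gamma$, and no set disjoint from $J(Y)$ is skewed.

Below we always have $\Delta\le s\kappa+q+q^2$. Thus $|J(Y)|\le c_0s\kappa$ for a constant $c_0(\Gamma)\ge1$. Put $\theta=c_0s\kappa^2$.

**The search.** We maintain a nonempty set $X\subseteq\Omega$, a nonempty set $Y$ of colourings, the set $Q$ of queried nodes, and times $\tau^-<\tau^+$, such that:

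1. no pair in $X\times Y$ is separated at $\tau^-$, and all are separated at $\tau^+$;
2. for $v\in Q$, the value $\omega_v$ is constant on $X$, and $y(v,\omega_v)=\lambda_v$ for all $y\in Y$;
3. for $v\notin Q$, no value of $\omega_v$ has frequency above $1/\theta$ in $X$.

To *restore* condition 3, repeatedly take a node and a value that break it, restrict $X$ to that value, and query the node. When none remains, restrict $Y$ to the colourings that give the robber's labels to the slots just fixed.

Start with $X=\Omega$, all colourings, $Q=\emptyset$ and $(\tau^-,\tau^+)=(0,T)$, and restore condition 3. While $\tau^+-\tau^->1$, let $\tau$ be the midpoint, rounded down, and do the following.

- Restrict $Y$ to its most frequent register contents at time $\tau$. At least a $2^{-s}$ fraction remains.
- Delete from $X$ every $\omega$ with $(v,\omega_v)\in J(Y)$ for some $v\notin Q$. By condition 3, at most a $1/\kappa$ fraction is deleted.
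- Separation at $\tau$ now depends on $\omega$ alone. Keep the larger of the two parts of $X$, and replace $\tau^-$ or $\tau^+$ by $\tau$ accordingly.
- Restore condition 3. The slots fixed here lie outside $J(Y)$, so they do not form a skewed set.

There are at most $\kappa$ rounds. Each node is queried at most once and has at most $2^q$ labels. All restorations together therefore shrink $Y$ by a factor of at most $2^{q+q^2}$, which justifies the bound on $\Delta$. They shrink $X$ by a factor of at most $\theta^q$. At the end,
$$\frac{|X|}{|\Omega|}\ge2^{-\kappa}(1-1/\kappa)^\kappa\,\theta^{-q}\ge\frac1{8T\theta^q}.$$

Now $\tau^+=\tau^-+1$. A constant, an AND or an OR cannot separate a pair that was not already separated. So instruction $\tau^+$ loads a bit $z_{uv,\alpha,\alpha'}$ that is $1$ throughout $X$ and $0$ throughout $Y$. By condition 3, both $u$ and $v$ are queried. By condition 2, $\lambda$ violates $uv$. Hence the robber has resigned, and $|X|/|\Omega|\le p(Q)\le p$. The two bounds on $|X|$ give the claim. ∎

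### 6.2 Constraints on Nested Sets

Fix $t\ge0$ and integers $\ell\ge1$ and $b>t+8\ell$. Put $N=(t+4)\ell$ and $w=\lceil bN\log(t+4)\rceil$. These are constants, and a further parameter $\mu$ grows. Take disjoint *blocks* $C_1,\dots,C_b$, each consisting of $N\mu$ *cells*.

Form a rooted tree with its root at depth $1$ and its leaves at depth $(N-1)b$. The nodes at depths $\ell b,2\ell b,\dots,t\ell b$ are *forks* and have $w$ children. All other inner nodes have one child. For $t=0$ the tree is a path.

A node $v$ at depth $(g-1)b+\beta$, where $1\le\beta\le b$, has *block* $C(v)=C_\beta$ and *generation* $g$. Its domain $D_v$ consists of the subsets of $C(v)$ of size $(N-g)\mu$. Let $\Omega$ consist of the tuples $\omega$ such that $\omega_v\subseteq\omega_u$ whenever $u$ is the ancestor of $v$ at distance $b$. In $\Gamma$, join each node to its proper ancestors at distance less than $b$. The graph $\Gamma$ does not depend on $\mu$.

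A uniformly random $\omega$ can be drawn from the root downwards, each set being a uniform subset of the previous set in its block. Different blocks are independent.

**Lemma 6.2.** *For these $\Gamma$ and $\Omega$, the robber achieves*
$$p=\mu^{O(1)}\left(\frac{(16\ell)^2}{(t+4)^N}\right)^{\mu(b-t-8\ell)}.$$

*Proof.* A *wall* consists of $b-1$ consecutive queried nodes on a path from the root to a leaf. It contains a node of every block but one.

**At the forks.** The robber first passes $t$ forks, one at each fork depth. At a fork, consider the $b-1$ consecutive nodes that end in it. They form a clique, and each is adjacent to every child of the fork. His territory consists of the unqueried nodes among them, together with all subtrees of children that contain no queried node. When the $b-1$ nodes become a wall, he moves into one such subtree and continues there.

If no such subtree is left, he resigns. In that case choose one queried node in each of the $w$ subtrees. Given the sets on the path to the fork, their values are independent, and each is uniform over at least $\binom{2\mu}{\mu}\ge2^\mu$ sets. Hence $p(Q)\le2^{-w\mu}\le(t+4)^{-bN\mu}$, which suffices.

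**On the last path.** Otherwise he reaches a path without queried nodes, covering generations $t\ell+1,\dots,N-1$. He maintains an interval $I$ of this path that contains no wall, initially the whole path. While $|I|\ge b-1$, the unqueried nodes of $I$ form a nonempty connected set, and this is his territory.

When a query creates a wall in $I$, he removes one such wall and keeps the longer of the two remaining intervals. Neither contains a wall, since every new wall contains the node just queried. He resigns when $|I|<b-1$.

**Counting.** The walls he has used are disjoint and lie on one path, and there are at most $t+8\ell$ of them. So at least $b-t-8\ell$ blocks have a node in every one of these walls. Fix such a block. Its sets at these nodes form a uniformly random chain of prescribed sizes. We count the possible chains.

The walls at the forks give generations $\ell,2\ell,\dots,t\ell$. By Stirling's formula they contribute
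$$\frac{(N\mu)!}{((\ell\mu)!)^t\,(4\ell\mu)!}\ge\mu^{-O(1)}\,(t+4)^{N\mu}\,4^{-4\ell\mu}.\tag{1}$$

Define the *span* of an interval $I$ as the difference in generation between the nearest nodes of the block above and below $I$. For this purpose add virtual nodes of generations $0$ and $N$, carrying the whole block and the empty set. An interval of span $x$ satisfies $|I|<xb<|I|+2b$. The span of the robber's interval starts at $4\ell$ and ends at $2$ or less.

A wall splits the span into a discarded part $x$ and a kept part $y$. The kept interval is the longer one, so $x\le y+1$. The wall multiplies the number of chains by
$$\binom{(x+y)\mu}{x\mu}\ge\mu^{-O(1)}\,4^{\min(x,y)\mu}.$$
The discarded parts sum to at least $4\ell-2$. Moreover $\min(x,y)=x$ unless $x=y+1$. In that case $\min(x,y)=x-1$ and the span is at least halved, which happens at most $\log(4\ell)$ times. The walls on the last path thus contribute at least
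$$\mu^{-O(1)}\,4^{(4\ell-2-\log4\ell)\mu}=\mu^{-O(1)}\,4^{4\ell\mu}\,(16\ell)^{-2\mu}.\tag{2}$$
Multiplying (1) and (2), and using the independence of the blocks, proves the lemma. ∎

### 6.3 Reduction to Games on Hub Arenas

A pair can test only the infinity set of a play, so it cannot compare two sets in the same block. This is why edges of $\Gamma$ have length less than $b$: their ends always lie in different blocks.

**The arena.** The states are:

- the initial state $v_0$, a hub $h$, and the cells;
- *direction states* $a_{i,c}$, for $1\le i\le t$ and $1\le c\le w$;
- a *marker* $m_{j',j}$ for every two depths with $0<j-j'<b$.

Markers are ordered by $j$ and then by $j'$.

At $h$, Player 1 chooses a marker or a direction state. At $m_{j',j}$, Player 0's action *offers* one set from the domain at depth $j'$ and one from the domain at depth $j$. Player 1's action moves to a cell in their union. Every other state leads to $h$. Surplus actions duplicate legal ones. This is a hub arena with $bN\mu+O(1)$ states.

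**The pairs.** Let $e=uv$ be an edge of $\Gamma$, with $u$ at depth $j'$ and $v$ at depth $j>j'$. Write $m(e)=m_{j',j}$. If the path to $v$ takes children $c_1,\dots,c_i$ at the forks strictly above $v$, put $\mathit{dir}(e)=\{a_{1,c_1},\dots,a_{i,c_i}\}$. There are three kinds of pair.

- **(P1)** For each edge $e=uv$ and all $\alpha\in D_u$, $\alpha'\in D_v$, an ordinary pair with input bit $z_{e,\alpha,\alpha'}$. Its left-hand side is $\{m(e)\}$, and its right-hand side is
$$\{\text{markers before }m(e)\}\cup\mathit{dir}(e)\cup(C(u)\setminus\alpha)\cup(C(v)\setminus\alpha').$$
- **(P2)** For $1\le i\le t$, the generalized pair $(\{a_{i,1}\},\dots,\{a_{i,w}\};\{m_{j',j}:j\le i\ell b\})$.
- **(P3)** The ordinary pair with left-hand side $\{h\}$ and all markers on the right.

The size of the game is $n^{O(1)}4^{N\mu}\le n^{O(1)}4^{n/b}$.

**Lemma 6.3.** *With the pairs (P2) and (P3) present, Player 0 wins iff $f(z)=1$.*

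*Proof.* ($\Leftarrow$) Let $\omega$ witness $f(z)=1$. Player 0 keeps counters $c_1,\dots,c_t\in\{1,\dots,w\}$ and advances $c_i$ cyclically whenever $a_{i,c_i}$ is visited. The counters determine a path from the root to a leaf. At $m_{j',j}$ she offers the sets that $\omega$ assigns to depths $j'$ and $j$ of the current path.

Consider a resulting play. If no marker recurs, (P3) is satisfied. Otherwise let $m_{j',j}$ be the least marker in the infinity set, and let $i$ be the number of fork depths less than $j$. If one of $c_1,\dots,c_i$ changes infinitely often, the corresponding pair (P2) is satisfied.

Otherwise these counters stabilize. They determine an edge $e=uv$ with marker $m_{j',j}$, and no state of $\mathit{dir}(e)$ recurs. Eventually all offers come from depths greater than $j-b$. Such an offer in block $C(u)$ belongs to $u$ or to a descendant of $u$, so it is contained in $\omega_u$. The same holds for $v$. Hence the present pair with bit $z_{e,\omega_u,\omega_v}$ is satisfied.

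($\Rightarrow$) Fix a winning strategy. For an edge $e$, let $O_e$ consist of the markers from $m(e)$ onwards and the direction states outside $\mathit{dir}(e)$. Every edge $e$, except the one with the least marker, has a unique predecessor $e^-$. It is the edge with the preceding marker on the path from the root to $e$. Note that $O_e\subseteq O_{e^-}$.

We choose histories $x_e$ inductively. Let $\mathcal H_e$ consist of the histories that follow the strategy, extend $x_{e^-}$, and afterwards use only choices from $O_e$ at the hub. For the first edge, start from $v_0$. Choose $x_e\in\mathcal H_e$ with $K_e=K(x_e)$ minimal. Then $K_e\subseteq K_{e^-}$. By Lemma 3.1, $K_e$ is the infinity set of a winning play. Its markers and direction states are exactly those of $O_e$.

The set $K_e$ does not satisfy (P3). It does not satisfy (P2) for a fork strictly above the lower end of $e$, because a direction state is missing. For the other pairs (P2), the state $m(e)$ is on the right-hand side. So $K_e$ satisfies a present pair (P1). The markers and direction states of $K_e$ force this pair to belong to $e=uv$ itself. Let its bit be $z_{e,\alpha,\alpha'}$.

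We have $K_e\cap C(u)\subseteq\alpha$. After $x_e$, Player 1 can go to $m(e)$ and choose any offered cell, so $|K_e\cap C(u)|\ge|\alpha|$. Hence $K_e\cap C(u)=\alpha$, and likewise $K_e\cap C(v)=\alpha'$.

Among the edges containing a node $v$, one precedes all the others. Call it $e(v)$ and put $\omega_v=K_{e(v)}\cap C(v)$. For any other edge $e$ containing $v$, the set $K_e\cap C(v)$ is contained in $\omega_v$ and has the same size, so it equals $\omega_v$. Since the sets $K_e$ decrease along the tree, $\omega\in\Omega$. Thus $\omega$ witnesses $f(z)=1$. ∎

The three lemmas give the main result.

**Theorem 6.4.** *For all $t\ge0$ and $0<\varepsilon<1$ there is $\zeta>0$ such that the following holds for all sufficiently large $n$. There is an instance $(A,\rho)$ of size at most $2^{\varepsilon n}$, with an $n$-state hub arena and $t$ generalized pairs, such that every monotone program solving it with at most $2^{\zeta n}$ registers has at least $(t+4-\varepsilon)^n$ steps.*

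*Proof.* Choose $\ell$, and then $b>2/\varepsilon$, so large that for some $\eta>0$
$$\Big(1-\frac{t+8\ell}{b}\Big)\Big(\log(t+4)-\frac{2\log(16\ell)}{N}\Big)\ge\log(t+4-\varepsilon)+3\eta.$$
Take the largest $\mu$ for which the arena has at most $n$ states. Pad it with $O(1)$ unreachable states leading to $h$. For large $n$ its size is at most $2^{\varepsilon n}$.

Put $\zeta=\eta/q$, and consider a program with $s\le2^{\zeta n}$ registers and $T$ steps. We may assume $4\le T\le(t+4)^n$. Fixing the bits of (P2) and (P3) to $1$ gives a program for $f$, by Lemma 6.3. Lemmas 6.1 and 6.2 yield
$$T\cdot2^{\eta n}\,n^{O(1)}\ge(t+4-\varepsilon)^n\,2^{3\eta n},$$
and the claim follows for large $n$. ∎

**Corollary 6.5.** *Fix $t\ge0$. On hub arenas with at most $t$ generalized pairs, monotone programs with $2^{o(n)}$ registers can achieve $\beta^nM^{O(1)}$ steps iff $\beta\ge t+4$. In particular, such programs need $\beta\ge4$ for Rabin games, and no constant $\beta$ suffices when the number of generalized pairs is unrestricted.*

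*Proof.* Theorem 5.4 gives the upper bound. Given $\beta<t+4$ and a bound $\beta^nM^d$, apply Theorem 6.4 with $\varepsilon$ so small that $\beta\,2^{d\varepsilon}<t+4-\varepsilon$. ∎

Table 1 collects the bounds.

| Solver | Games | Memory | Time |
|---|---|---|---|
| Memoized recursions [5] | Rabin | $2^{O(n)}$ entries | $2^{O(n)}$ |
| The same recursions (Theorem 4.1) | Rabin | $n^{O(1)}$ entries | at least $(n!)^{1-o(1)}$ |
| Monotone programs (Theorem 5.4) | hub, $t$ generalized pairs | unrestricted | at most $2^n$ |
| Monotone programs (Corollary 6.5) | hub, Rabin | $2^{o(n)}$ registers | base exactly $4$ |
| Monotone programs (Corollary 6.5) | hub, $t$ generalized pairs | $2^{o(n)}$ registers | base exactly $t+4$ |

*Table 1: Worst-case bounds for fixed $t$, omitting factors polynomial in $M$.*

## 7 Conclusions

The table in Rabin's memoized recursion cannot be removed for free. Shrinking it to polynomial size brings back almost the whole factorial. A different monotone method can do much better, but in subexponential work space its base is at least $4$, and at least $t+4$ with $t$ generalized pairs. On hub arenas these bases are attained, while a table brings the base down to $2$.

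We have not determined the optimal base on arbitrary arenas, where the lower bound applies but Theorem 5.4 does not. It also remains open whether the lower bound holds when the work space may exceed the size of the game. Finally, our generalized pairs have a number of left-hand sets that depends on $t$ and $\varepsilon$, and we do not know whether two sets per pair already force base $t+4$.

## References

1. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
2. C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasi-polynomial time. *SIAM J. Comput.* 51, 2022.
3. A. Casares, M. Pilipczuk, M. Pilipczuk, U. S. Souza, K. S. Thejaswini. Simple and tight complexity lower bounds for solving Rabin games. arXiv:2310.20433.
4. K. Chatterjee, A. Gaiser, J. Křetínský. Automata with generalized Rabin pairs for probabilistic model checking and LTL synthesis. arXiv:1304.5281.
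5. A. Di Stasio, M. Y. Vardi. Rabin games revisited. arXiv:2610.15495.
6. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
7. Y. Gurevich, S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM J. Comput.* 16, 1987.
8. L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM* 12, 1964.
9. D. Hausmann, M. Jurdziński, N. Piterman. Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500.
10. J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.
11. T. Huynh, J. Nordström. On the virtue of succinct proofs. *STOC*, 2012.
12. M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3, 1990.
13. B. Komarath, A. Pandey, C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.
14. T. Lengauer, R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM* 29, 1982.
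15. Z. Liang, B. Khoussainov, M. Xiao. Deciding regular games: a playground for exponential time algorithms. arXiv:2405.07188.
16. R. Majumdar, I. Sağlam, K. S. Thejaswini. Rabin games and colourful universal trees. arXiv:2401.07548.
17. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1998.
18. M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.
19. R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.
20. R. L. Rivest, A. Shamir. How to reuse a "write-once" memory. *Information and Control* 55, 1982.
21. B. Rossman. Formulas vs. circuits for small distance connectivity. arXiv:1312.0355.
22. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoret. Comput. Sci.* 200, 1998.
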